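\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathsf{CN}}
\newcommand{\SFS}{\mathsf{SFS}}
\newcommand{\Tar}{\mathsf{Target}}
\newcommand{\PT}{\mathsf{PTarget}}
\newcommand{\BT}{\mathsf{BTarget}}
\DeclareMathOperator{\Lap}{Lap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Private Targeted Search Pays for Dense Cores, Not for Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kearns, Roth, Wu and Yaroslavtsev showed how to search a social network for a targeted subpopulation while keeping everyone else's contacts private. Their privacy cost grows linearly with the number $k$ of targeted components found, or as $\sqrt{k}$ under approximate privacy. For search guided by common neighbors, we replace $k$ by a measure of the densest pattern of contacts between protected and targeted people. Our algorithm is private on every network. At a fixed privacy level, the signal it needs is only polylogarithmic on networks of bounded degeneracy, however large $k$ and the degrees are. We prove that our measure is the correct one, up to logarithmic factors, for every contact pattern and for both pure and approximate privacy. For arbitrary statistics of proximity we also give privacy bounds that do not involve $k$.
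\end{abstract}

\section{Introduction}

An agency that traces an epidemic or a criminal conspiracy through a contact network relies on the records of people who are not its concern. Every target that it finds and acts upon says something about the bystanders whose contacts led there. A short investigation can absorb this leakage. For a long one, we need to know whether the leakage must keep accumulating.

Kearns, Roth, Wu and Yaroslavtsev~\cite{KRWY} formalized this setting through \emph{protected differential privacy}. Their algorithm $\PT$ ranks individuals by a noisy statistic of proximity to the known targets, and examines them in that order. Their main theorem says that it recovers $k$ connected components of targets at $k-1$ times the privacy cost of one noisy ranking. To keep the total cost at $\eps$, the noise must therefore have scale about $k/\eps$, or about $\sqrt{k}/\eps$ under $(\eps,\delta)$-privacy. When the targets are scattered over many components, such noise overwhelms the statistic.

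We show that the number of components is not the real obstacle. The obstacle is a \emph{dense core}: a set of targets, each with many contacts in a set of protected people, each of whom in turn knows many of those targets. Our contributions are as follows.
\begin{enumerate}
\item A search algorithm for the common-neighbors statistic, which is the one used in the experiments of~\cite{KRWY}. It is private on all networks, and its loss of accuracy is governed by a core parameter $\kappa$ that it does not need to know (Theorem~\ref{thm:main}). This parameter never exceeds $k/\eps$, or $\sqrt{k}/\eps$ under approximate privacy. It is $O(1/\eps)$ on planar networks and on preferential attachment networks with a constant number of edges per arrival.
\item A matching lower bound, up to logarithmic factors, for every pattern of contacts between the two subpopulations (Theorem~\ref{thm:lower}). It applies to all private search algorithms, and it concerns the number of people they must examine.
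\item For every statistic of proximity, privacy bounds for $\PT$ and a small variant of it that hold for all $k$ at once (Theorem~\ref{thm:general}).
\end{enumerate}

We know of no earlier improvement of the theorem of~\cite{KRWY}. The closest work is on \emph{individual charging}, in which a person pays only for the outcomes to which she contributed. It originates with Gupta et al.~\cite{GLMRT}, was developed by Kaplan, Mansour and Stemmer~\cite{KMS} and by Cohen and Lyu~\cite{CL}, and was carried over to pure privacy by Ghazi et al.~\cite{GKKMS}. Applied to network search, these methods replace $k$ by the largest number of discovered targets adjacent to one protected person, or else they discard people who exceed a cap.\footnote{Projections for vertex differential privacy~\cite{BBDS,KNRS}, including the recent one of Aden-Ali et al.~\cite{ASSSU}, likewise leave a network intact only if it obeys a degree bound.} Our privacy analysis adapts this line of work, and Theorem~\ref{thm:general} is a modest extension of it and of~\cite{DLL}. Our main new idea is a way of spreading the charges so that nobody's allowance runs out unless the network contains a dense core. High degrees alone then do no harm.

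\section{Preliminaries}

We use the model of~\cite{KRWY}. The $n$ vertices of a network $G$ are split into a targeted set $\cT$ and a protected set $\cP$. A search algorithm is given $G$ and a seed $s\in\cT$. It learns the status of any other vertex by \emph{examining} it, and it outputs an ordered list of targets whose status it has verified. Only this list is observed. A \emph{targeted component} is a connected component of $G[\cT]$.

\begin{definition}[Protected Differential Privacy~\cite{KRWY}, after~\cite{DMNS}]
Write $G\sim G'$ if the two networks have the same partition and differ only in edges at one protected vertex. An algorithm $\mathcal A$ satisfies $(\eps,\delta)$-protected differential privacy if
\[
\Pr[\mathcal A(G)\in O]\le e^{\eps}\Pr[\mathcal A(G')\in O]+\delta
\]
for every partition, all $G\sim G'$, and every set $O$ of outputs. The case $\delta=0$ is called pure.
\end{definition}

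Throughout, $2\le k\le n$, $0<\eps\le1$, $0\le\delta\le1/2$ and $0<\beta<1$. We put
\[
\ell=\lceil\log_2k\rceil+2,\qquad \Lambda=\ln(100n^4/\beta),\qquad L=\ln(1/\delta)\ \text{ if }\delta>0.
\]

A \emph{state} is a union $S$ of targeted components that contains $s$. Let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$; all of them are protected. For $v\notin S\cup\partial S$, the common-neighbors statistic is $\CN(v,S)=|N(v)\cap\partial S|$. The best score of an undiscovered target is
\[
M(S)=\max_{t\in\cT\setminus S}\CN(t,S).
\]
If an algorithm examines $v$ while looking for a new component from state $S$, the \emph{shortfall} of that examination is $M(S)-\CN(v,S)$. Search without noise never has positive shortfall. A bound $\gamma$ on the shortfall means that the budget is spent only on vertices that score at least $M(S)-\gamma$.

The \emph{contact graph} of $G$ is the bipartite graph of edges between $\cP$ and $\cT\setminus\{s\}$. Our bounds depend on the network only through this graph and $n$, apart from one sampling term.

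\begin{definition}[Cores]
For $d,h>0$, a \emph{$(d,h)$-core} is a pair of nonempty sets $A\subseteq\cT\setminus\{s\}$ and $U\subseteq\cP$ such that every $u\in U$ has at least $d$ neighbors in $A$, and every $t\in A$ has at least $h$ neighbors in $U$. For $p\in\{1,2\}$ let
\[
\kappa_p=\kappa_p(G,k,\eps)=\max\Big\{\min\{h,\ d^{1/p}/\eps\}\ :\ G\text{ has a $(d,h)$-core with }|A|<k\Big\},
\]
and let $\kappa_p=0$ if there is no core. We use $p=1$ when $\delta=0$ and $p=2$ when $\delta>0$.
\end{definition}

If no protected vertex has more than $D$ targeted neighbors, then $\kappa_p\le\min\{k,D\}^{1/p}/\eps$. But $\kappa_p$ can be much smaller. Suppose that the contact graph has degeneracy $\alpha$, so that each of its subgraphs has a vertex of degree at most $\alpha$. Every core then has $\min\{d,h\}\le\alpha$, and so
\begin{equation}\label{eq:deg}
\kappa_1\le\alpha/\eps,\qquad \kappa_2\le\max\{\alpha,\sqrt{\alpha}/\eps\},
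\end{equation}
whatever $k$ and $D$ are.

\section{Algorithmic Framework}

The algorithms of~\cite{KRWY} alternate between two steps. Statistic-first search ($\SFS$) starts from a target and examines neighbors of known targets until it has found the whole component. With ties broken in a fixed order, the list it returns depends only on $G[\cT]$. The search for a new component then examines the remaining vertices in decreasing order of a statistic until it meets a target. The non-private algorithm $\Tar$ uses the exact statistic, and $\PT$ adds fresh Laplace noise to it in each round. We change only the ranking.

Think of the common neighbors of $v$ and $S$ as referring the search to $v$. Our balanced algorithm $\BT$ keeps a counter $c(u)$ of the successful referrals charged to each vertex $u$. A round has three steps.
\begin{enumerate}
\item \emph{Priced cutoffs.} Each candidate $v$ receives one noisy score for every cutoff $j\in\{0,\dots,J\}$. This score counts only the referrers with $c(u)<j$, and subtracts a price $\lambda j$. Candidates are examined in order of their best score.
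\item \emph{Selective charging.} When a target is found, only the referrers counted in its best score are charged.
\item \emph{Doubling.} If that score used the top cutoff $J$, the counters are reset, $J$ is doubled, and the noise is increased.
\end{enumerate}
For pure privacy, referrers are also subsampled, as in~\cite{GKKMS}. Algorithm~\ref{alg:main} in the Technical Appendix gives the details, and the proofs of all three theorems are there too.

Because of the price, a heavily charged person is used again only when many heavily charged people refer the same target. We show that this can drive a counter up to $J$ only in the presence of a dense core.\footnote{The following example illustrates why we do not simply retire a person after $r$ referrals. Let $h$ neighbors of the seed share a target $t$. Give each of them $r$ further targets, and give each further target $2h$ referrers of its own. The contact graph is a tree. Unless the noise is comparable to $h$, the $hr$ further targets are found first, and the score of $t$ drops from $h\approx k/r$ to zero. Raising $r$ raises the noise polynomially.}

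\begin{theorem}\label{thm:main}
The algorithm $\BT(k,\eps,\delta,\beta)$ runs in polynomial time and satisfies $(\eps,\delta)$-protected differential privacy. On every network with at least $k$ targeted components it recovers $k$ of them. With probability at least $1-\beta$, every examination that it makes in a search from a state $S$ has shortfall at most
\[
\begin{cases}
C(\kappa_1+1/\eps)\,\ell^3\Lambda+5\sqrt{M(S)\Lambda/\eps}&\text{if }\delta=0,\\[2pt]
C(\kappa_2+1/\eps)\,\ell^2\Lambda L&\text{if }\delta>0,
\end{cases}
\]
where $C$ is a universal constant.
\end{theorem}

At the same privacy level, the noise required by~\cite{KRWY} gives shortfall $O(k\Lambda/\eps)$ and $O(\sqrt{kL}\,\Lambda/\eps)$ in the two cases. By~\eqref{eq:deg}, Theorem~\ref{thm:main} reduces the dependence on $k$ from polynomial to polylogarithmic on every network of bounded degeneracy. Sparsity affects only accuracy, and privacy holds without it. A new algorithm is needed for this, since the pure privacy loss of $\PT$ is linear in $k$ even when the contact graph is a star (Remark~\ref{rem:star}).

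The square-root term in the pure case is sampling error. $\PT$ has no such term, and we do not know whether it can be removed. For any $\eta>0$ it is at most $\eta M(S)+7\Lambda/(\eta\eps)$, so it amounts to a small relative error.

Theorem~\ref{thm:main} uses the form of $\CN$. For an arbitrary statistic of proximity $f(G,v,S)$ we prove a simpler statement. Given $G\sim G'$, let $a_t=\max_{S\subseteq\cT}|f(G,t,S)-f(G',t,S)|$ for $t\in\cT$. Let $\Delta_p(f)$ be the maximum of $\|a\|_p$ over all $G\sim G'$. The sensitivity used in~\cite{KRWY} is $\Delta_\infty(f)$.

\begin{theorem}\label{thm:general}
For every statistic $f$ and every $k$:
\begin{enumerate}
\item If $\delta>0$, then $\PT$ with noise scale $b\ge(9\Delta_2(f)\sqrt L+40\Delta_\infty(f)L)/\eps$ satisfies $(\eps,\delta)$-protected differential privacy.
\item Suppose each vertex also receives one $\Lap(b)$ offset that it keeps in all rounds. Then noise scale $b\ge3\Delta_1(f)/\eps$ gives $\eps$-protected differential privacy.
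\end{enumerate}
\end{theorem}

The path and flow statistics of~\cite{KRWY} are analyzed there on networks of bounded degree. If the degree is at most $D\ge2$ and paths have length at most $r$, a rewiring affects at most $2D^r$ targets. On such networks $\Delta_p\le(2D^r)^{1/p}\Delta_\infty$, so the noise need not grow with $k$.

\section{Evaluation of the Investigation Budget}

We evaluate the budget analytically; we have run no experiments and have not optimized constants. As observed in~\cite{KRWY}, a comparison with $\Tar$ needs the statistic to separate the two subpopulations. We determine how wide the separation has to be.

Say that $G$ has \emph{margin $\gamma$ up to $k$} if it has at least $k$ targeted components and
\[
\CN(v,S)<0.9\,M(S)-\gamma
\]
for every state $S$ with fewer than $k$ components and every protected $v\notin\partial S$. On such a network, $\Tar$ examines only the targets it outputs and their neighbors. Taking $\eta=0.1$ above shows that $\BT$ does the same.

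\begin{corollary}\label{cor:margin}
There is a universal constant $C'$ with the following property. Suppose $G$ has margin $C'(\kappa_1+1/\eps)\ell^3\Lambda$ up to $k$ if $\delta=0$, or margin $C'(\kappa_2+1/\eps)\ell^2\Lambda L$ up to $k$ if $\delta>0$. Then with probability at least $1-\beta$, $\BT$ examines only the targets it outputs and their neighbors.
\end{corollary}

With a margin somewhat below $\kappa_p$, no private algorithm can guarantee any budget.

\begin{theorem}\label{thm:lower}
Let $G$ be any $n$-vertex network with a partition and a seed. Let $\delta\le1/n$, and suppose $\kappa_p=\kappa_p(G,k,\eps)\ge10^4\ell/\eps$. There is $k'\le k$ such that, for every integer $B\ge1$ and every search algorithm satisfying $(\eps,\delta)$-protected differential privacy, some network $G^*$ on at most $100Bn$ vertices has these properties.
\begin{enumerate}
\item Apart from isolated vertices, its contact graph is isomorphic to a subgraph of the contact graph of $G$.
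\item It has margin $\kappa_p/(30000\,\ell)$ up to $k'$, and $\Tar$ recovers $k'$ components with at most $n$ examinations.
\item The private algorithm recovers $k'$ components within $B$ examinations with probability less than $0.9$.
\end{enumerate}
\end{theorem}

Passing to a subgraph cannot increase $\kappa_p$. So fix any contact graph, consider the networks whose contact graphs embed in it, and allow a polynomial budget. The margin needed to find up to $k$ components privately is then $\kappa_p$, up to logarithmic factors and an additive $\widetilde O(1/\eps)$. Large complete bipartite contact graphs have $\kappa_p=(k-1)^{1/p}/\eps$. The rates of~\cite{KRWY} are therefore nearly optimal in that extreme case, and any substantial improvement must depend on the network.

\appendix
\part*{Technical Appendix}

\section{Basic Privacy Tools}

For a finite set of options with scores $\theta$, let $P_\theta(o)$ be the probability that $o$ has the largest score after independent $\Lap(1)$ noise is added to each. Other noise scales are handled by dividing the scores by the scale. If $\varphi$ and $\Phi$ are the density and distribution function of $\Lap(1)$, then
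\begin{equation}\label{eq:win}
P_\theta(o)=\int\varphi(z-\theta_o)\prod_{o'\ne o}\Phi(z-\theta_{o'})\,dz.
\end{equation}
The next two lemmas are versions, for Laplace noise, of the charging arguments in~\cite{GKKMS} and in~\cite{GLMRT,CL} respectively.

\begin{lemma}\label{lem:one}
If $a\ge0$ coordinatewise, then $P_{\theta+a}(o)\le e^{a_o}P_\theta(o)$. If $\|a\|_\infty\le\mu$, then $e^{-2\mu}\le P_{\theta+a}(o)/P_\theta(o)\le e^{2\mu}$.
\end{lemma}
\begin{proof}
When $a\ge0$ is added in~\eqref{eq:win}, no factor $\Phi$ increases, and $\varphi$ grows by a factor of at most $e^{a_o}$. For the second claim, add $\mu$ to every coordinate of $a$, which does not change $P_{\theta+a}$, and apply the first. The lower bound follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\delta>0$. Consider two processes that each make a bounded number of noisy selections. Suppose that after any common history of winners they have the same options, with scores $\theta^i$ and $\theta^i+a^i$ determined by that history. Suppose also that for every sequence of winners $o_1,o_2,\dots$,
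\[
\max_i\|a^i\|_\infty\le\frac{\eps}{40L}\qquad\text{and}\qquad\sum_i(a^i_{o_i})^2\le\frac{\eps^2}{80L}.
\]
Then the laws $P,P'$ of the two sequences of winners satisfy $P(O)\le e^\eps P'(O)+\delta$ for every event $O$.
\end{lemma}
\begin{proof}
Put $r=2L/\eps\ge1$ and $\mu=1/(20r)=\eps/(40L)$. Consider one round, and write $P_x=P_{\theta+xa}$ for $x\in[0,1]$. Differentiating~\eqref{eq:win} gives
\[
\dot P_x(o)=\sum_{o'\ne o}w_{oo'}(a_o-a_{o'}),\qquad
w_{oo'}=\int\varphi(z-\vartheta_o)\varphi(z-\vartheta_{o'})\prod_{o''\ne o,o'}\Phi(z-\vartheta_{o''})\,dz,
\]
where $\vartheta=\theta+xa$. The weights are nonnegative and symmetric. The sum $\sum_{o'\ne o}w_{oo'}$ is the derivative of $P_\vartheta(o)$ in $\vartheta_o$, so it is at most $P_x(o)$ by Lemma~\ref{lem:one}. By Cauchy--Schwarz,
\[
\sum_o\frac{\dot P_x(o)^2}{P_x(o)}\le\sum_o\sum_{o'\ne o}w_{oo'}(a_o-a_{o'})^2\le4\sum_oP_x(o)a_o^2.
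\]
Let $\xi(o)=\ln(P_0(o)/P_1(o))=-\int_0^1\dot P_x(o)/P_x(o)\,dx$. Take expectations over $o\sim P_0$, and put $v=\E a_o^2$. Jensen's inequality and two uses of Lemma~\ref{lem:one} give
\[
\E\xi^2\le4e^{4\mu}v\le5v.
\]
We have $|\xi|\le2\mu$ and $\E e^{-\xi}=1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that $\E\xi\le\E\xi^2\le5v$. Now let $y=r\xi(o)-20r^2a_o^2$. Then
\[
|y|\le1,\qquad \E y\le-15r^2v,\qquad \E y^2\le10r^2v+800r^4\mu^2v=12r^2v,
\]
and so $\E e^y\le1$.

This holds in each round conditionally on the history. The total privacy loss $\Xi=\sum_i\xi_i(o_i)$ therefore satisfies $\E_Pe^{r\Xi}\le\exp(20r^2\eps^2/(80L))=e^L$. By Markov's inequality, $P(\Xi>\eps)\le e^{L-r\eps}=\delta$, which proves the lemma.
\end{proof}

\section{General Statistics of Proximity}

At the start of a round, every undiscovered target is still unexamined. The target found in that round is therefore the undiscovered target with the largest noisy score. The scores of protected vertices affect only who else is examined. The output is determined by $G[\cT]$ and the sequence of winning targets, so it is enough to prove privacy for that sequence. This observation is from~\cite{KRWY}.

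\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $G\sim G'$. In every round, the score of a target $t$ differs by at most $a_t$ between the two networks, and $t$ wins at most once. Part 1 follows from Lemma~\ref{lem:two} after dividing the scores by $b$.

For part 2 we use the shift from the analysis of multidimensional AboveThreshold~\cite{DLL}. Fix a sequence of winners $t_1,t_2,\dots$. Lower the permanent offset of each target $t$ by $a_t$, and raise the fresh noise of $t_i$ in round $i$ by $2a_{t_i}$. Compare $G'$ under the shifted noise with $G$ under the original noise. In each round, no losing target's score has risen and the winner's score has not fallen. The shift thus maps noise vectors that produce this sequence on $G$ to noise vectors that produce it on $G'$. It is a fixed translation of $\ell_1$ length at most $3\|a\|_1$, so it changes the density by a factor of at most $e^{3\|a\|_1/b}\le e^\eps$.
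\end{proof}

\begin{remark}\label{rem:star}
Take a seed, one protected vertex $u$ adjacent to it, and $2m$ further targets, with no edges between targets. Join $u$ to half of these targets in $G$, and to the other half in $G'$. Run $\PT$ with $\CN$ and noise scale $b$, fix $k$, and let $m\to\infty$. The upper tail of the noise is exponential, so each round selects a neighbor of $u$ with probability tending to $e^{1/b}/(1+e^{1/b})$. The event that all $k-1$ winners lie in the first half has likelihood ratio tending to $e^{(k-1)/b}$.
\end{remark}

\section{The Balanced Targeting Algorithm}

Let $q=\eps/3$ if $\delta=0$, and let $q=1$ otherwise. The algorithm keeps a guess $d$, which determines the other parameters:
\[
J=6d\ell,\qquad
b=\begin{cases}2J\ell&\text{if }\delta=0,\\ 40(\sqrt{J\ell L}+L)/\eps&\text{if }\delta>0,\end{cases}
\qquad \sigma=b\Lambda,\qquad \lambda=\frac{7\sigma}{3d}.
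\]
Choosing a truncation level privately, with a penalty that grows with the level, appears in~\cite{RS}. There a single degree bound is chosen for the whole network. Here the cutoff applies to past charges, and each candidate has its own in each round.

\begin{algorithm}[h]
\caption{$\BT(k,\eps,\delta,\beta)$ on a network $G$ with seed $s$}\label{alg:main}
\textbf{Initialize:} $S=\SFS(G,s)$, $d=1$, and $c(u)=0$ for all $u$. Put each vertex in $W$ independently with probability $q$.

\textbf{For} $k-1$ rounds:
\begin{enumerate}
\item For each unexamined $v$ and each $j\in\{0,\dots,J\}$, with fresh independent noise, let
\[
R(v,j)=\{u\in N(v)\cap\partial S: c(u)<j\},\qquad
\hat g(v,j)=|R(v,j)\cap W|-\lambda j+\Lap(b).
\]
\item Examine these vertices in decreasing order of $\max_j\hat g(v,j)$ until a target $t$ is found. If there is none, output $S$ and halt. Let $j$ maximize $\hat g(t,j)$.
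\item Increase $c(u)$ by one for every $u\in R(t,j)$, whether or not $u\in W$.
\item Append $\SFS(G,t)$ to $S$. If $j=J$ and $d<k$, double $d$ and set all counters to zero.
\end{enumerate}
\textbf{Output} $S$.
\end{algorithm}

We call $(t,j)$ the \emph{winner} of its round, and we call the sequence $\tau$ of winners the \emph{transcript}. A \emph{phase} is a maximal run of rounds with the same $d$. There are at most $\ell$ phases, and $d<2k$ throughout.

A counter can reach $J$ only in a round with $j=J$. If $d<k$, it is then reset. If $d\ge k$, there are too few rounds for it to reach $J$. Hence
\begin{equation}\label{eq:inv}
\text{$c(u)<J$ at the start of each round, and $u$ is charged at most $J$ times per phase.}
\end{equation}

\subsection{Privacy of the Transcript}

\begin{lemma}\label{lem:priv}
$\BT$ satisfies $(\eps,\delta)$-protected differential privacy. If $\delta=0$, then for every transcript $\tau$, every $u\in\cP$ and every set $W_0\not\ni u$,
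\begin{equation}\label{eq:add}
\Pr[\tau\mid W=W_0\cup\{u\}]\le\sqrt e\,\Pr[\tau\mid W=W_0].
\end{equation}
\end{lemma}
\begin{proof}
The output is a function of $\tau$ and $G[\cT]$. Together with $G[\cT]$, a prefix of $\tau$ determines $S$ and $d$. The next winner is the noisy maximum over $(\cT\setminus S)\times\{0,\dots,J\}$.

For such an option $(t,j)$, the set $R(t,j)$ consists of protected vertices. By induction on the rounds, whether it contains $u$ depends only on the prefix, on $G[\cT]$ and on $N(u)\cap\cT$. In particular it does not depend on $W$. Rewiring one protected vertex does not change the targeted neighbors of any other protected vertex. So for a fixed prefix, rewiring $u$, or changing whether $u\in W$, alters only the term that $u$ itself contributes to each of these scores.

Let $\delta=0$. Adding $u$ to $W$ raises each score by $0$ or $1$. It raises the winner's score only in rounds in which $u$ is charged. By Lemma~\ref{lem:one} and~\eqref{eq:inv}, each phase contributes a factor of at most $e^{J/b}=e^{1/(2\ell)}$ to the likelihood ratio. This proves~\eqref{eq:add}.

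Now let $G\sim G'$ differ at $u$. The probability $P_0(\tau)=\Pr[\tau\mid u\notin W]$ is the same on both networks. On each of them, $\Pr[\tau]$ lies between $(1-q)P_0(\tau)$ and $(1-q+q\sqrt e)P_0(\tau)$. The ratio of these bounds is $1+q\sqrt e/(1-q)\le1+\eps$. This is the subsampling step of~\cite{GKKMS}.

Let $\delta>0$, and let $G\sim G'$ differ at $u$. After division by $b$, corresponding scores differ by at most $1/b\le\eps/(40L)$. The winner's score differs only if $u$ is charged on $G$ or on $G'$, which happens at most $2J$ times per phase. Each phase thus contributes at most $2J/b^2\le\eps^2/(800\ell L)$ to the sum of squares, and Lemma~\ref{lem:two} applies.
\end{proof}

\subsection{Noise and Sampling Errors}

Write $\CN_W(v,S)=|N(v)\cap\partial S\cap W|$. The course of the search depends on $W$, so the sampling estimates need some care.

\begin{lemma}\label{lem:good}
With probability at least $1-\beta$, the following hold in every round.
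\begin{enumerate}
\item[(i)] Every noise variable has absolute value at most the current $\sigma$.
\item[(ii)] For every unexamined $v$, $\ |\CN_W(v,S)-q\,\CN(v,S)|\le\sqrt{2q\,\CN(v,S)\Lambda}+\Lambda$.
\item[(iii)] For the winner $(t,j)$ and each integer $0\le x<j$, the set $Y=R(t,j)\setminus R(t,x)$ satisfies $|Y\cap W|\le4q|Y|+\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $J\le12k\ell\le24n^2$, at most $25n^4$ noise variables are drawn. Each violates (i) with probability $e^{-\Lambda}$, for a total of at most $\beta/4$. Parts (ii) and (iii) are trivial when $q=1$, so assume $\delta=0$.

For (ii), note that $\partial S$ only grows, and that the algorithm does not use whether $u\in W$ before $u$ enters $\partial S$. We may therefore draw this bit at that moment. Fix $v$, and list the bits of its neighbors in the order in which they are drawn. They form an initial segment of an independent Bernoulli$(q)$ sequence, and $\CN_W(v,S)$ is the sum of its first $\CN(v,S)$ terms. By Bernstein's inequality, the bound fails for a fixed $v$ and a fixed number of terms with probability at most $2e^{-\Lambda}$. The total is at most $2n^2e^{-\Lambda}\le\beta/4$.

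For (iii) we condition on $\tau$, as in the posterior argument of~\cite{SNJ}. This fixes all the sets $Y$, because counters are updated without reference to $W$. By~\eqref{eq:add} and Bayes' rule, the probability that a protected $u$ lies in $W$, given $\tau$ and all the other bits, is at most $q\sqrt e/(1-q+q\sqrt e)\le2q$. By averaging, the same bound holds given $\tau$ and any subset of the other bits. Hence
\[
\E\big[e^{|Y\cap W|}\mid\tau\big]\le(1+2q(e-1))^{|Y|}\le e^{4q|Y|}.
\]
By Markov's inequality, each of the at most $24n^3$ sets fails with probability at most $e^{-\Lambda}$. The total is again at most $\beta/4$.
\end{proof}

\subsection{The Top Cutoff Certifies a Core}

The next lemma is the main step. Its count by levels resembles the analysis of greedy online load balancing~\cite{ANR}.

\begin{lemma}\label{lem:core}
Suppose the events of Lemma~\ref{lem:good} hold. If a winner in the phase with guess $d$ has cutoff $J$, then $\kappa_p\ge d^{1/p}/\eps$.
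\end{lemma}
\begin{proof}
Let $h=\sigma/(3q)$. If $\delta=0$ then $h=\sigma/\eps\ge d/\eps$, and if $\delta>0$ then $h\ge b/3\ge\sqrt d/\eps$. So it is enough to find a $(d,h)$-core with fewer than $k$ targets.

Let $A_x$ be the set of targets that win in this phase with cutoff at least $x$. Let $U_x$ be the set of protected vertices whose counter is at least $x$ at some time in the phase. We make two claims for integers $x\ge0$.

\emph{(a) Every $u\in U_{x+3d}$ has at least $3d$ neighbors in $A_x$.} The counter of $u$ moves from $y$ to $y+1$ only when a neighbor of $u$ wins with a cutoff above $y$. This happens for each $y=x,\dots,x+3d-1$, and no target wins twice.

\emph{(b) Every $t\in A_{x+3d}$ has at least $3h$ neighbors in $U_x$.} Suppose $t$ wins with cutoff $j\ge x+3d$, and let $Y=R(t,j)\setminus R(t,x)$ in that round. Then $Y\subseteq N(t)\cap U_x$. Since $\hat g(t,j)\ge\hat g(t,x)$, event (i) gives $|Y\cap W|\ge3d\lambda-2\sigma=5\sigma$. Event (iii) and $\Lambda\le\sigma$ now give $|Y|\ge\sigma/q=3h$.

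Suppose the bipartite graph between $A_0$ and $\cP$ contains no $(d,h)$-core. We can then delete all of its vertices one at a time, always choosing a protected vertex of current degree below $d$ or a target of current degree below $h$. Say that a vertex \emph{owns} the edges removed with it. Each edge has one owner, each protected vertex owns fewer than $d$ edges, and each target owns fewer than $h$.

By (a), each vertex of $U_{x+3d}$ has at least $2d$ edges owned by targets in $A_x$. By (b), each vertex of $A_{x+6d}$ has at least $2h$ edges owned by vertices in $U_{x+3d}$. Therefore
\[
2d\,|U_{x+3d}|\le h\,|A_x|\qquad\text{and}\qquad 2h\,|A_{x+6d}|\le d\,|U_{x+3d}|.
\]
Together these give $|A_{x+6d}|\le|A_x|/4$. Since $J=6d\ell$, we get $|A_J|\le4^{-\ell}k<1$, although $A_J$ is nonempty by assumption. So the core exists. Its targets lie in $A_0$, which has fewer than $k$ elements.
\end{proof}

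\subsection{The Full Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:priv}. Each round takes polynomial time and finds a new component if one remains. Assume the events of Lemma~\ref{lem:good}. The guess starts at $1$ and doubles only after a win with cutoff $J$. By Lemma~\ref{lem:core}, in every round
\begin{equation}\label{eq:guess}
d^{1/p}/\eps\le\max\{1/\eps,\ 2\kappa_p\}.
\end{equation}

Let $v$ be examined in the search from $S$, and let $t^*$ attain $M(S)$. The search stops at the first target, so $\max_j\hat g(v,j)\ge\hat g(t^*,J)$. By~\eqref{eq:inv}, $R(t^*,J)$ is all of $N(t^*)\cap\partial S$. Using (i) and $\lambda J=14\sigma\ell$, we get
\[
\CN_W(t^*,S)-\CN_W(v,S)\le\lambda J+2\sigma\le15\sigma\ell.
\]
If $\delta>0$, the left side is the shortfall, and $15\sigma\ell=O(\ell^2\Lambda L\sqrt d/\eps)$.

If $\delta=0$, we may assume $\CN(v,S)\le M(S)$. Apply (ii) to both $v$ and $t^*$. Since $q=\eps/3$ and $\sigma=12d\ell^2\Lambda$,
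\[
M(S)-\CN(v,S)\le\frac{15\sigma\ell+2\Lambda}{q}+2\sqrt{\frac{2M(S)\Lambda}{q}}
\le O\Big(\frac{d\ell^3\Lambda}{\eps}\Big)+5\sqrt{\frac{M(S)\Lambda}{\eps}}.
\]
In both cases~\eqref{eq:guess} completes the proof.
\end{proof}

\section{The Lower Bound}

We first find, inside a core, a small protected set that supplies many contacts to many targets. We then hide those targets among decoys, so that an algorithm with a limited budget has to rely on these contacts. The last step is a packing argument~\cite{HT} when $\delta=0$, and a fingerprinting argument~\cite{BUV}, in the form used for selection in~\cite{SU}, when $\delta>0$.

\subsection{Trimming a Core}

\begin{lemma}\label{lem:trim}
Let $(A_0,U_0)$ be a $(d,h_0)$-core with $|A_0|<k$, and let $h$ be an integer with $1\le h\le h_0$. There are nonempty sets $A\subseteq A_0$ and $U\subseteq U_0$ such that every $t\in A$ has at least $h$ neighbors in $U$, and $|U|\le16\ell h|A|/d$.
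\end{lemma}
\begin{proof}
The core has $E\ge d|U_0|$ edges. Targets of degree below $E/(2|A_0|)$ account for at most half of them. The other degrees fall into at most $\ell$ ranges of the form $[z,2z)$. For one such range, the set $A_1$ of targets with degree in it accounts for at least $E/(2\ell)$ edges. Hence $|U_0|/z\le4\ell|A_1|/d$.

Order $U_0$ uniformly at random. For $t\in A_1$, the expected position of its $h$th neighbor is $h(|U_0|+1)/(\deg t+1)\le h|U_0|/z$. Fix an order in which the average of these positions over $A_1$ is at most $h|U_0|/z$. Let $U$ consist of the vertices in positions up to $2h|U_0|/z$. By Markov's inequality, at least half of the targets in $A_1$ have at least $h$ neighbors in $U$. Let $A$ be the set of these targets. Then $|U|\le8\ell h|A_1|/d\le16\ell h|A|/d$.
\end{proof}

\subsection{Subpopulation Construction}

Assume the hypotheses of Theorem~\ref{thm:lower}, and take a $(d,h_0)$-core that attains $\kappa_p$. Then $d\ge10^4\ell$. Let $h=\lfloor\kappa_p/(2000\ell)\rfloor\ge5$ and apply Lemma~\ref{lem:trim}. We obtain
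\begin{equation}\label{eq:par}
\frac{\kappa_p}{2400\ell}\le h\le\frac{d^{1/p}}{2000\ell\eps},\qquad
|U|\le\frac{16\ell h|A|}{d},\qquad |A|\ge625,
\end{equation}
where the last bound follows from the second and $|U|\ge h$. For each $t\in A$ fix a set $\Gamma_t$ of exactly $h$ neighbors in $U$. Put $m=\lceil|A|/12\rceil$ and $k'=m+1\le k$.

We build a random network $G^*$ whose targets are $\{s\}\cup A$. Join $s$ to all of $U$. Then do the following independently for each $t\in A$.
\begin{enumerate}
\item Draw $\pi_t$ uniformly from $[0,1]$. For each $u\in\Gamma_t$ independently, draw $x_{ut}\sim\mathrm{Bernoulli}(\pi_t)$ and join $u$ to $t$ if $x_{ut}=1$. The degree $z_t$ of $t$ is uniform on $\{0,\dots,h\}$. Call $t$ \emph{low} if $z_t<2h/3$, and \emph{high} if $z_t\ge5h/6$.
\item Add $100B-1$ protected decoys. Draw the neighborhood of each from the distribution in step 1 conditioned on being low. These draws are independent of each other and of $\pi_t$ and the $x_{ut}$.
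\item Assign a fixed block of $100B$ labels to $t$ and its decoys in uniformly random order.
\end{enumerate}
There are no other edges. The network has at most $100Bn$ vertices, and it always has property 1 of the theorem.

\begin{lemma}\label{lem:inst}
With probability at least $0.99$ there are at least $m$ high targets, and in that case $G^*$ has property 2. For any algorithm, the probability that a low target is among its first $B$ examinations is at most $0.01$.
\end{lemma}
\begin{proof}
Each target is high with probability at least $1/6$. By Hoeffding's inequality, fewer than $|A|/12$ are high with probability at most $e^{-|A|/72}<0.01$. In every state $\partial S=U$, so the score of each undiscovered target and each decoy is its degree. If $m$ targets are high, then $M(S)\ge5h/6$ in every state with fewer than $k'$ components. Every decoy scores less than $2h/3=0.9\cdot5h/6-h/12$. So $G^*$ has margin $h/12\ge\kappa_p/(30000\ell)$, and $\Tar$ examines only $U$ and $m$ targets.

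For the second claim, condition on the labelled graph and the algorithm's coins. If a block has a vertex of degree at least $2h/3$, that vertex is its target. In each other block the target and the decoys are exchangeable, so the target's label is uniform in the block. Consider the run in which every examination in these other blocks is answered ``protected''. Its first $B$ examinations form a fixed set, and the real run agrees with it until a low target is examined. That set contains a low target with probability at most $B/(100B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that a private algorithm recovers $k'$ components within $B$ examinations with probability at least $0.9$ on every outcome $G^*$ that has at least $m$ high targets. It is enough to derive a contradiction.

Let $F$ be the set of the first $m$ non-seed targets in its output, or all of them if there are fewer. Let $\mathcal E$ be the event that $|F|=m$ and no member of $F$ is low. Every member of $F$ was examined, so Lemma~\ref{lem:inst} gives
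\[
\Pr[\mathcal E]\ge0.99\cdot0.9-0.01>7/8.
\]
The decoys and labels are independent of $(\pi,x)$. Once they are fixed, so is the partition, and changing the bits $x_{ut}$ of a single $u\in U$ gives a neighboring network.

\paragraph{The case $\delta=0$.}
Fix the decoys and labels. Setting all $x_{ut}$ to zero takes at most $|U|$ rewirings. So for every $x$, the law of $F$ is at most $e^{\eps|U|}$ times its law at $x=0$. A fixed set of $m$ targets has no low member with probability at most $2^{-m}$. By~\eqref{eq:par}, $\eps|U|\le|A|/125\le m/10$. Hence
\[
\Pr[\mathcal E]\le e^{m/10}\,2^{-m}<7/8,
\]
a contradiction.

\paragraph{The case $0<\delta\le1/n$.}
Define
\[
Z_u=\sum_{t\in F:\,u\in\Gamma_t}(x_{ut}-\pi_t),\qquad Z=\sum_{u\in U}Z_u=\sum_{t\in F}(z_t-h\pi_t).
\]
Given the network, its partition and the algorithm's coins, $\pi_t$ has mean $(z_t+1)/(h+2)$. So $z_t-h\pi_t$ has conditional mean $(2z_t-h)/(h+2)$. This is always at least $-h/(h+2)$, and it is at least $h/(3(h+2))$ if $t$ is not low. Therefore
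\begin{equation}\label{eq:corr}
\E Z\ge\frac{mh}{h+2}\Big(\frac78\cdot\frac13-\frac18\Big)\ge\frac m{18}\ge\frac{|A|}{216}.
\end{equation}

For an upper bound, fix $\pi$, the decoys and the labels. Let $d_u$ be the number of targets $t$ with $u\in\Gamma_t$. Run the algorithm on the network in which the bits of $u$ have been redrawn independently, and call the resulting set $F'$. Define $Z_u'$ in the same way as $Z_u$, using the original bits and the set $F'$.

The original bits of $u$ are independent of $F'$. So $Z_u'$ has mean zero and variance at most $d_u/4$, and its positive and negative parts have a common mean of at most $\sqrt{d_u}/4$. By privacy, $Z_u$ and $Z_u'$ are $(\eps,\delta)$-indistinguishable, and both are bounded by $d_u$ in absolute value. Integrating the tails of their positive and negative parts gives
\[
\E Z_u\le(e^\eps-e^{-\eps})\frac{\sqrt{d_u}}4+2\delta d_u\le\eps\sqrt{d_u}+2\delta d_u.
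\]
Now $\sum_ud_u=h|A|$, and $h\le n/2000$ because $\kappa_2\le n$. By Cauchy--Schwarz and~\eqref{eq:par},
\[
\E Z\le\eps\sqrt{|U|\,h|A|}+2\delta h|A|
\le\Big(4\eps h\sqrt{\ell/d}+\frac1{1000}\Big)|A|\le\frac{3|A|}{1000}.
\]
This contradicts~\eqref{eq:corr} and completes the proof. \qed

\end{document}
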